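\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eg}{\mathbb{E}_g}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1.}}

\begin{document}

\title{Reentrant conduction of the zero modes of a random graph\\ in an infinitesimal random potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adjacency matrix of a random graph of average connectivity $\alpha$ has a macroscopic kernel, which Bauer and Golinelli predicted to conduct between $\alpha_d=1.4215\cdots$ and $\alpha_r=3.1549\cdots$. We lift the degeneracy with an infinitesimal potential, bounded and i.i.d., and study the spectral type of the resulting band on the limiting tree. When the potential has a density of bounded variation, we prove that the band is pure point at low connectivity, has an absolutely continuous part in an open interval around $\alpha=e$, and is pure point again at high connectivity. Near $e$ the absolutely continuous weight is exactly the predicted one, and conduction persists when the potential is small but not infinitesimal. However, both insulating phases extend strictly into $(\alpha_d,\alpha_r)$. In an interval around $e$ that does not depend on the law, every bounded non-constant i.i.d.\ potential, even a binary one, produces absolutely continuous spectrum. The intervals are not explicit, and we do not locate the transitions.
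\end{abstract}

\maketitle

Sparse random graphs are among the few disordered media in which a quantum particle can be followed with some precision. Take $N$ vertices, draw each possible edge independently with probability $\alpha/N$, and let the particle hop according to the adjacency matrix $H$. When $N\to\infty$ at fixed average connectivity $\alpha$, the neighborhood of a typical vertex $o$ becomes the Poisson tree $T$ rooted at $o$, in which the numbers of children are independent Poisson variables of mean $\alpha$. On this tree $H$ is almost surely essentially self-adjoint \cite{bls}.

A finite fraction $z(\alpha)$ of the eigenvalues of $H$ vanish. Bauer and Golinelli \cite{bg} gave a formula for $z(\alpha)$ and computed the part $z_{loc}(\alpha)$ which is carried by certain finite bicolored clusters. They found that $z_{loc}<z$ exactly when $\alpha$ lies between $\alpha_d=1.421529\cdots$ and $\alpha_r=3.154985\cdots$. They inferred that, as edges are added, the zero modes change from an insulator to a conductor and then back to an insulator.

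The formula for $z(\alpha)$ has since been proved for all $\alpha$ by Bordenave, Lelarge and Salez \cite{bls}, and much has been learned about the rest of the spectrum. The density of states next to the peak changes its behavior at $\alpha=e$ \cite{cs}, and the averaged spectral measure has an absolutely continuous part for every $\alpha>1$ \cite{bcs}. The operator $H$ itself has absolutely continuous spectrum for large $\alpha$ \cite{ab}, whereas diluted regular trees have none just above their percolation threshold \cite{bo}. None of these results says whether the states inside the peak conduct. The percolation of the same clusters has been studied numerically on diluted lattices \cite{bhola}, where it was stressed that an infinite cluster might still carry localized states.

To ask whether degenerate states conduct, one has to say what selects them. In a real sample this is done by a weak random potential. So we consider $H+\varepsilon V$, where $V$ is diagonal and the $V_v$ are independent, with a common law $\nu$, and independent of the graph. By degenerate perturbation theory the peak becomes a band of width $O(\varepsilon)$, governed as $\varepsilon\to0$ by
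\begin{equation}
K=PVP\quad\text{on }\ker H,
\end{equation}
where $P$ is the orthogonal projector on $\ker H$. This is the usual description of a flat band with weak disorder \cite{cps}. We always assume that $\nu$ has compact support and is not a point mass, and we normalize it so that the extreme points of its support are $\pm1$. We call $\nu$ {\em regular} if it has a density of bounded variation on $\R$, as the uniform law does.

On the tree, let $\mu$ be the spectral measure of $K$ for the vector $P\delta_o$. Its mean total mass is $z(\alpha)$, which splits as $z_{pp}+z_{ac}+z_{sc}$ into pure point, absolutely continuous and singular continuous parts. Let $\mu^\varepsilon$ be the spectral measure of $H/\varepsilon+V$ for $\delta_o$. The {\em cluster} of $o$ is that of \cite{bg}, and is defined below. It is infinite with positive probability exactly when $\alpha_d<\alpha<\alpha_r$. Our main results are the following.

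\stmt{Theorem 1} {\em Let $\nu$ be regular. There is a $\delta>0$, depending only on $\nu$, with the following properties.

(i) If $\alpha<\alpha_d+\delta$ or $\alpha>\alpha_r-\delta$, then $\mu$ is almost surely pure point.

(ii) If $|\alpha-e|<\delta$, then almost surely $\mu$ is pure point when the cluster of $o$ is finite, and absolutely continuous with a density positive almost everywhere on $[-1,1]$ when it is infinite. Consequently
\begin{equation}\label{weights}
z_{pp}=z_{loc}(\alpha),\qquad z_{ac}=z(\alpha)-z_{loc}(\alpha)>0,\qquad z_{sc}=0 .
\end{equation}

(iii) If $|\alpha-e|<\delta$ and $0<\varepsilon<\delta$, then almost surely on the event that $T$ is infinite, the restriction of $\mu^\varepsilon$ to $[-1,1]$ is absolutely continuous, with a density positive almost everywhere.}

\stmt{Theorem 2} {\em For every $\kappa>0$ there is a $\delta_0>0$ such that the following holds for $|\alpha-e|<\delta_0$ and every normalized $\nu$, regular or not. Almost surely on the event that the cluster of $o$ is infinite, the absolutely continuous part of $\mu$ has a positive density on a subset of $[-1,1]$ of measure at least $2-\kappa$. In particular, at $\alpha=e$ this density is positive almost everywhere on $[-1,1]$.}

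\medskip
These statements can be read on large finite graphs. Let $P_N$ and $K_N$ be the analogs of $P$ and $K$, and let $(\psi_j)$ be any orthonormal basis of the kernel made of eigenvectors of $K_N$. We shall check that for all $\alpha$, $\nu$ and $\gamma>0$,
\begin{gather}
\liminf_{N\to\infty}\frac1N\,\E\sum_{j,v}|\psi_j(v)|^2\,1_{|\psi_j(v)|\le\gamma}\ \ge\ z-z_{pp},\label{finite1}\\
\lim_{r\to\infty}\lim_{t_0\to\infty}\lim_{N\to\infty}\frac1{Nt_0}\int_0^{t_0}\E\sum_{{\rm dist}(v,w)>r}
|\langle\delta_w,e^{-itK_N}P_N\delta_v\rangle|^2\,dt\ =\ z-z_{pp}.\label{finite2}
\end{gather}
Thus near $e$ a finite fraction of the weight of the zero modes sits on vanishing amplitudes and escapes to infinity. In case (i) nothing escapes.

For regular $\nu$, the sequence insulator--conductor--insulator of \cite{bg} is therefore correct, and so is the predicted weight near $e$. For instance $z_{ac}=0.028\cdots$ out of $z=0.103\cdots$ at $\alpha=e$. But $\alpha_d$ and $\alpha_r$ are thresholds for the geometry only, and the connectivity at which conduction is forced is $e$. The conversion of a flat band into a conductor by disorder is known as an inverse Anderson transition. It has been seen numerically \cite{gnm,cadez} and derived for a correlated binary potential \cite{longhi}. We know of no earlier proof for an independent potential.

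The mechanism is the resonant delocalization of Aizenman and Warzel \cite{aw}, for which we give a short derivation adapted to our setting. We show that at $\alpha=e$, if an energy does not conduct, a certain impedance must exceed $t$ with a probability no smaller than about $1/\log t$. We then bound this impedance by the size of the support of a null vector, and show that this size has a lighter tail.

\bigskip

We begin with the functions of \cite{bg} and their meaning on the tree. Let $A$ be the smallest solution of $A=\alpha\exp(-\alpha e^{-A})$, and put $B=\alpha e^{-A}$. Both are continuous in $\alpha$, and $A=B=1$ at $\alpha=e$. The number
\begin{equation}
m=\alpha A
\end{equation}
exceeds $1$ exactly on $(\alpha_d,\alpha_r)$. If $A^\star$ is the smallest solution of $A^\star=A\exp(\alpha(e^{A^\star-A}-1))$, then
\begin{equation}\label{zz}
z=\frac{A+B+AB}{\alpha}-1,\qquad z_{loc}=\frac{A^\star+B+A^\star B-Be^{A^\star}}{\alpha}.
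\end{equation}

Write $u\prec v$ if $u$ is a child of $v$. Let $T_v$ be the subtree rooted at $v$, let $H_v$ and $P_v$ be its adjacency operator and kernel projector, and put $p_v=\langle\delta_v,P_v\delta_v\rangle$. From \cite{bls} (Theorems 1, 2, 8 and Proposition 6) we use that the fraction of zero eigenvalues of the finite graph converges to $z$, and that
\begin{equation}\label{blsfact}
\E\,p_o=z,\qquad \Prob(p_o>0)=A/\alpha .
\end{equation}

Starting from $s_v^{(0)}=\infty$, define
\begin{equation}\label{minplus}
s_v^{(n+1)}=1+\sum_{u\prec v}\ \min_{w\prec u}s_w^{(n)},\qquad \min\emptyset=\infty .
\end{equation}
This sequence decreases to a limit $s_v$, which obeys the same recursion. Call $v$ {\em green} if $s_v<\infty$, and {\em brown} if it has a green child. A vertex is green if and only if all its children are brown.

For green $v$, set inductively $\phi_v=\delta_v-\sum_{u\prec v}\phi_{w(u)}$, where $w(u)$ achieves the minimum. This vector has $s_v$ non-zero entries, all equal to $\pm1$, and
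\begin{equation}\label{phi}
\phi_v(v)=1,\qquad H_v\phi_v=0,\qquad H_u\phi_v=\delta_u\quad\text{if }v\prec u .
\end{equation}
Hence $p_v>0$ at green vertices and $p_u=0$ at brown ones, so no vertex has both colors.

The probability that $s_o^{(n)}<\infty$ is obtained by iterating $y\mapsto\exp(-\alpha e^{-\alpha y})$ from $0$. So the root is green with probability $A/\alpha$, brown with probability $1-B/\alpha$, and uncolored with probability $(B-A)/\alpha$. By (\ref{blsfact}), almost surely $P_v\delta_v\ne0$ if and only if $v$ is green. We write $\Eg$ and $\Prob_g$ when the root is conditioned to be green.

The cluster of a green root consists of the root, its children, their green children, the children of those, and so on. If the root is not green, its cluster is empty and $\mu=0$. The green vertices of the cluster at distance $2n$ form its $n$th {\em generation}. The generations make up a Galton--Watson process with generating function $y\mapsto\exp(\alpha(e^{A(y-1)}-1))$, whose mean is $m$ and whose extinction probability is $A^\star/A$.

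\bigskip

We next reduce the spectral problem to a network of impedances. For $\im\zeta>0$,
\begin{equation}\label{strong}
(H/\varepsilon+V-\zeta)^{-1}\longrightarrow(K-\zeta)^{-1}P\qquad\text{strongly as }\varepsilon\to0 .
\end{equation}
Indeed, $\psi_\varepsilon=(H/\varepsilon+V-\zeta)^{-1}f$ is bounded and $H\psi_\varepsilon=O(\varepsilon)$. Any weak limit $\psi$ therefore lies in $\ker H$ and solves $P(V-\zeta)\psi=Pf$. The norms converge too, because $\im\zeta\,\|\psi_\varepsilon\|^2=\im\langle f,\psi_\varepsilon\rangle$ and the same identity holds for $\psi$.

Let $G_v=\langle\delta_v,(H_v/\varepsilon+V-\zeta)^{-1}\delta_v\rangle$. Put $R_v=-1/G_v$ for green $v$ and $S_u=G_u/\varepsilon^2$ for brown $u$. The usual recursion \cite{aat}, $-1/G_v=\zeta-V_v+\varepsilon^{-2}\sum_{u\prec v}G_u$, becomes
\begin{equation}\label{rec}
R_v=\zeta-V_v+\sum_{u\prec v}S_u,\qquad
\frac1{S_u}=\theta_u+\sum_{\substack{w\prec u\\ \text{green}}}\frac1{R_w},\qquad
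\theta_u=-\varepsilon^2(\zeta-V_u)-\sum_{\substack{w\prec u\\ \text{not green}}}G_w .
\end{equation}
By (\ref{strong}), all these quantities have limits as $\varepsilon\to0$, which we take as their values at $\varepsilon=0$. There $G_w=0$ unless $w$ is green, $\theta_u=0$, and $G_o$ is the Stieltjes transform of $\mu$. A finite cluster then gives a rational $G_o$, so that $\mu$ is pure point. For all $\varepsilon\ge0$, $R_v$ and $S_u$ are Herglotz functions of $\zeta$ \cite{note1}, and $\im\theta_u\le0$.

The subtrees at the children of a vertex form a Poisson process. We shall use the Mecke formula, which says that removing a chosen point from such a process leaves an independent copy of the process.

As a first application we recover the weight of the finite clusters, by an exchangeability argument from \cite{bls}. With $V=0$ and $\varepsilon=0$, (\ref{rec}) gives for a green root
\[
1-p_o=\sum_{u\prec o}\frac{p^u}{p^u+\sum_{w\prec u}p_w},
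\]
where $p^u$ is the value of $p_o$ after $T_u$ is removed. Average this over finite clusters. If $u$ has $k$ green children, the $k+1$ non-zero terms of the denominator are i.i.d., so the average is $A^\star\sum_{k\ge1}e^{-A}(A^\star)^k/(k+1)!$. Therefore
\begin{equation}\label{zloc}
\E[p_o\,;\ \text{finite cluster}]=\frac{A^\star}{\alpha}-e^{-A}\big(e^{A^\star}-1-A^\star\big)=z_{loc}.
\end{equation}

Now let $v$ belong to generation $n$, and let $o=v_0,u_1,v_1,\dots,u_n,v_n=v$ be the path to it. The branches on the side of this path enter through
\[
a_k=R_{v_{k-1}}-S_{u_k},\qquad b_k=1/S_{u_k}-1/R_{v_k}.
\]
We have $R_{v_{k-1}}=a_k+R_{v_k}/(1+b_kR_{v_k})$. In terms of
\[
U(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix},\qquad L(b)=\begin{pmatrix}1&0\\b&1\end{pmatrix},\qquad
M_n=U(a_1)L(b_1)\cdots U(a_n)L(b_n),
\]
this reads
\begin{equation}\label{transfer}
M_n\binom{R_v}{1}=\prod_{k=1}^n(1+b_kR_{v_k})\ \binom{R_o}{1}.
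\end{equation}
Apply the Mecke formula twice per generation. Choosing $u_k$ gives a factor $\alpha$ and choosing $v_k$ a factor $A$. So for any $F\ge0$,
\begin{equation}\label{mecke}
\Eg\sum_{v\ \text{in generation }n}F(a_1,b_1,\dots,a_n,b_n,T_v)=m^n\,\E\,F(a_1,b_1,\dots,a_n,b_n,T').
\end{equation}
On the right all arguments are independent, and $T'$ is a tree (with its potential) conditioned to have a green root. Each $a_k$ is distributed as $R$, by which we mean $R_o$ under $\Prob_g$. Each $b_k$ is distributed as $\theta+\sum_i1/R_i$, with a Poisson($A$) number of independent copies $R_i$ of $R$ and an independent copy $\theta$ of $\theta_u$. Under $\E$ or $\Prob$, $M_n$ will always denote the product built from these independent variables.

By Fubini's theorem, for almost every real $x$ all our functions have almost surely finite limits at $\zeta=x+i0$, and those of $R_v$ and $S_u$ are non-zero. We consider only such $x$. Call $x$ {\em conducting} if $\im G_o(x)>0$ with positive probability. If $x$ is not conducting, then $R$, $\theta$ and $M_n$ are almost surely real.

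If $x$ is conducting and $\varepsilon=0$, then $\im G_o(x)>0$ almost surely on the event that the cluster is infinite. Indeed, by (\ref{rec}), $R_o$ is real if and only if all the $R_w$ of the first generation are real. So $\Prob_g(R_o\in\R)$ is a fixed point of the generating function. As it is not $1$, it is the extinction probability, and extinction does make $R_o$ real. For $\varepsilon>0$ the same argument applies to the $G_v$, with the whole tree in place of the cluster.

\bigskip

We now show that the absence of conduction puts a severe constraint on the law of $R$. For real $y$, the matrices $U(y)$ and $L(y)$ have operator norm $1/\omega(|y|)$, where
\[
\omega(y)=\frac{2}{y+\sqrt{y^2+4}} .
\]
In what follows $c$ and $C$ are positive constants which may change from line to line.

\stmt{Proposition} {\em Let $m>1$. Assume either that $\varepsilon=0$, or that $\nu$ has a density and $\varepsilon<1/2$. If $x\in(-1,1)$ is not conducting, then at $\zeta=x$, for every $t>0$,}
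\begin{equation}\label{criterion}
AB\ \ \E\,\omega(t|\theta|)\ \ \E\,\omega(|R|/t)\ \ \exp\big(A\,\E\,\omega(t/|R|)\big)\ \le\ 1 .
\end{equation}

The proof has four steps. Its constants may depend on all the parameters, but not on $n$ or $r$.

{\em Step 1: conservation of the current.} Let $\im\zeta>0$. Taking imaginary parts in (\ref{rec}) and iterating gives
\[
\im R_o\ \ge\sum_{v\ \text{in generation }n}\im R_v\prod_k|1+b_kR_{v_k}|^{-2}.
\]
Put $j(y)=\im y/(1+|y|^2)$. Dividing by $1+|R_o|^2$ and using (\ref{transfer}), we get $j(R_o)\ge\sum_vj(R_v)\|M_n\|^{-2}$. We average with (\ref{mecke}) and divide by $\E\,j(R)\in(0,1/2]$:
\begin{equation}\label{current}
m^n\,\E\|M_n\|^{-2}\le1 .
\end{equation}
Since $\|M_n\|\ge1$, this remains true at $\zeta=x$. From now on $\zeta=x$, and all variables are real.

{\em Step 2: the laws of $a_k$ and $b_k$ are thick.} By this we mean that on each bounded interval they dominate a positive multiple of Lebesgue measure. Thickness is preserved when an independent variable is added.

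Let $\sigma$ be the law of $S_u$ for brown $u$. Then $R$ is $x-V_o$ plus a Poisson number of independent variables of law $\sigma$. If $u$ has a single child $w$, which is a leaf, then
\[
S_u=\frac{x-V_w}{1-\varepsilon^2(x-V_u)(x-V_w)} .
\]
So the support of $\sigma$ contains points $y_-<0<y_+$, and $\sigma$ has an absolutely continuous component if $\nu$ has a density.

Suppose that some convolution power of $\sigma$ has such a component. The convolution square of a bounded density is continuous, so some power $\sigma^{*k}$ dominates a multiple of Lebesgue measure on an open interval $I$. Take $i$ so large that the dilate $iI$ is longer than $y_+-y_-$. For any real $y$, one of the points $y-ly_\pm$, $l=0,1,\dots$, lies in $iI$. Then $\sigma^{*(ik+l)}$ dominates a multiple of Lebesgue measure near $y$. Hence the law of $R$ is thick. So is the law of $1/R_1+1/R_2$, and therefore that of $b_k$.

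It remains to find an absolutely continuous component when $\varepsilon=0$ and $\nu$ is arbitrary. Following an idea of \cite{bcs}, we use a theorem of Li \cite{li}, in the form given in Lemma 4.1 of \cite{bcs}. Consider a compactly supported law on $SL_2(\R)$ whose support generates a Zariski dense subgroup, and let $\bar\lambda$ be a stationary measure for it on the projective line. Then for $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$, the Fourier transform of $\chi\bar\lambda$ decays at least as a negative power.

Our matrices have heavy tails, so we first truncate them. Choose $\Gamma$ so large that $\bar m=m\,\Prob(|a_1|,|b_1|\le\Gamma)>1$, and that neither $a_1$ nor $b_1$ is constant when conditioned on this event. Let $\bar M_n$ be the product of $n$ conditioned factors. The support of $\bar M_1$ generates a group containing some $U(y)$ and $L(y')$ with $yy'\ne0$, so this group is Zariski dense.

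Let $Z_n$ count the vertices of generation $n$ along whose path all $|a_k|,|b_k|\le\Gamma$. To bound its second moment, sort the pairs of such vertices by their last common green ancestor, and forget the constraint at the step where they separate. The subtrees below that step are independent and the offspring has a finite variance, so (\ref{mecke}) gives
\[
\Eg Z_n^2\le\bar m^n+C\sum_{k<n}\bar m^k\,\bar m^{2(n-k-1)}\le C\bar m^{2n}.
\]
Let $\lambda$ be the law of $R$, and let matrices act by M\"obius maps. For $f$ continuous on the projective line,
\[
|\E f(\bar M_n\cdot R)|=\bar m^{-n}\,|\Eg Z_nf(R_o)|\le C\|f\|_{L^2(\lambda)} .
\]
A limit point $\bar\lambda$ of the Ces\`aro means of the laws of $\bar M_n\cdot R$ is thus stationary and absolutely continuous with respect to $\lambda$. Moreover $\sigma\ge c\lambda$, because $S_u=R_w$ when $w$ is the only green child of $u$. Choose $\chi$ with $\chi\bar\lambda\neq0$. By Li's theorem $(\chi\bar\lambda)^{*k}$ has a density for large $k$. It is absolutely continuous with respect to $\sigma^{*k}$, which therefore is not singular.

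{\em Step 3: resonances.} For all real unit vectors $\xi,\xi'$ and all $0<r\le1$,
\begin{equation}\label{tune}
\Prob\big(\|M_2\|\le C,\ |\langle\xi',M_2\xi\rangle|\le r\big)\ge cr .
\end{equation}
To see this, note that $\langle\xi',M_2\xi\rangle$ is affine in each of $a_1,b_1,a_2,b_2$. It is not constant, since the matrices $U-1$, $L-1$, $UL-1$ and $LU-1$ span all $2\times2$ matrices. So it has a zero at which one partial derivative does not vanish. In a bounded neighborhood of this zero, the set where its modulus is at most $r$ has volume at least $cr$, and this persists uniformly for nearby $\xi,\xi'$. Compactness and Step 2 give (\ref{tune}).

Write $M_{2n+2}=MQM'$, where $M$ and $M'$ are copies of $M_n$ and $Q$ is a copy of $M_2$. Condition on $M$ and $M'$, and call their norms $r_1$ and $r_2$. By the singular value decomposition,
\[
\|M_{2n+2}\|=\big\|{\rm diag}(r_1,1/r_1)\ \tilde Q\ {\rm diag}(r_2,1/r_2)\big\|,
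\]
where $\tilde Q$ is $Q$ multiplied on both sides by fixed rotations. Let $r_-\le r_+$ be $r_1,r_2$ in increasing order. By (\ref{tune}), with probability at least $c/r_-^2$ we have $\|\tilde Q\|\le C$ and $|\tilde Q_{11}|\le1/r_-^2$. In that case $\|M_{2n+2}\|\le Cr_+/r_-$. The conditional mean of $\|M_{2n+2}\|^{-2}$ is thus at least $c/r_+^2$.

Inserting this in (\ref{current}) gives $\Prob(\|M_n\|\le r)^2\le Cr^2m^{-2n}$ for all $r\ge1$. Splitting the next integral at $r=m^n$, we obtain
\begin{equation}\label{first}
\E\|M_n\|^{-1}=\int_1^\infty\Prob(\|M_n\|\le r)\,\frac{dr}{r^2}\le Cn\,m^{-n}.
\end{equation}

{\em Step 4: a lower bound.} Conjugation by ${\rm diag}(t^{-1/2},t^{1/2})$ changes norms by a bounded factor, and turns $U(a)$ and $L(b)$ into $U(a/t)$ and $L(tb)$. Also $L(tb)=L(t\theta)\prod_iL(t/R_i)$. By submultiplicativity of the norm and independence,
\[
\E\|M_n\|^{-1}\ge c\,\Big[\E\,\omega(|R|/t)\ \ \E\,\omega(t|\theta|)\ \ \exp\big(A\,\E\,\omega(t/|R|)-A\big)\Big]^n .
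\]
Compare with (\ref{first}) as $n\to\infty$, and use $me^{-A}=AB$. This proves (\ref{criterion}).

\medskip
The value $\alpha=e$ is special because $AB=1$ there. To exploit this, put
\[
\ell(\tau)=\E\,\omega(e^\tau/|R|),
\]
which is a smooth substitute for $\Prob(\log|R|>\tau)$.

\stmt{Lemma 1} {\em Given $c_0,\tau_1>0$, let $\ell_1=(1/c_0+10\tau_1)^{-1}$. There is a $\gamma>0$, depending only on $c_0$ and $\tau_1$, such that under the assumptions of the Proposition an energy $x\in(-1,1)$ is conducting as soon as}
\[
|\alpha-e|\le\gamma,\qquad \E\,\omega(e^{\tau_1}|\theta|)\ge1-\gamma,\qquad \ell(0)\ge c_0,\qquad \ell(\tau_1)<\ell_1 .
\]

To prove it, note that $\omega$ decreases, that $1-y/2\le\omega(y)\le\min(1,1/y)$, and that
\[
-y\omega'(y)=\frac{y\,\omega(y)}{\sqrt{y^2+4}}\le\min(y,1/y).
\]
For $y\le1$ we also have $\omega(1/y)\ge2y/(1+\sqrt5)\ge3y/5$. Using the symmetry $y\to1/y$ of the first inequality below, we find for all $y>0$
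\[
\omega(y)+\omega(1/y)\ \ge\ 1+\tfrac1{10}\min(y,1/y)\ \ge\ 1-\tfrac1{10}\,y\omega'(y).
\]
Hence $\E\,\omega(|R|e^{-\tau})\ge1-\ell-\ell'/10$.

Suppose that $x$ is not conducting. For small $\gamma$ and $\tau\le\tau_1$, (\ref{criterion}) gives
\[
1-\ell-\frac{\ell'}{10}\le\frac{e^{-A\ell}}{AB(1-\gamma)}\le e^{-\ell}+\frac{\ell_1^2}2\le1-\ell+\frac{\ell^2+\ell_1^2}2 .
\]
So $(1/\ell)'\le10$ as long as $\ell\ge\ell_1$. Starting from $\ell(0)\ge c_0$, the function $\ell$ cannot reach $\ell_1$ before $\tau_1$. This contradicts the last assumption.

\bigskip

We must now show that near $\alpha=e$ the tail of $\log|R|$ is lighter than $1/\tau$. We first do so for the size $s=s_o$ of the null vector $\phi_o$. Define the non-increasing function
\[
h_\alpha(t)=\Eg\min\big(1,\ s^{1/2}t^{-1/4}\big).
\]

\stmt{Lemma 2} {\em We have $h_e(e^\tau)=O(\tau^{-10/9})$ as $\tau\to\infty$, and $\limsup_{\alpha\to e}h_\alpha(t)\le h_e(t)$ for every $t$.}

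\medskip
For the second claim, observe that $(A/\alpha)(1-h_\alpha(t))$ is the supremum over $n$ of $\E[1-\min(1,(s_o^{(n)})^{1/2}t^{-1/4})]$. Each of these depends on finitely many levels of the tree and is continuous in $\alpha$, so the supremum is lower semicontinuous.

For the first claim take $\alpha=e$ and $t=e^\tau$. Put $q(y)=y/(t+y)$ and $\beta=\sqrt{q(1-q)}$, and let $\bar q=\Eg\,q(s)$ and $\bar\beta=\Eg\,\beta(s)$. The two operations in (\ref{minplus}) satisfy
\[
1-q\Big(\sum_iy_i\Big)\ge\prod_i\big(1-q(y_i)\big),\qquad
q\big(\min_iy_i\big)\le\prod_iq(y_i)+\sum_{i<k}\beta(y_i)\beta(y_k).
\]
The first inequality is immediate. For the second, let $y_1$ be the minimum. Then $q(y_1)-\prod_iq(y_i)\le\sum_{k>1}q(y_1)(1-q(y_k))$, and each term is at most $\beta(y_1)\beta(y_k)$ because $q(y_1)\le q(y_k)$.

The number of green children of a vertex is Poisson of mean $A=1$. Averaging the second inequality gives
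\[
\alpha\,\E\big[q(\min_{w\prec u}s_w)\,;\ u\text{ brown}\big]\le e^{\bar q}-1+\tfrac e2\bar\beta^2 .
\]
The children of a green root form a Poisson process of brown vertices, so averaging the first inequality gives
\[
-\log(1-\bar q)\le\frac1t+e^{\bar q}-1+\frac e2\bar\beta^2 .
\]
The terms of order $\bar q$ and $\bar q^2$ cancel. More precisely, $-\log(1-y)-(e^y-1)=\sum_{k\ge3}(1/k-1/k!)y^k\ge y^3/6$. Therefore
\begin{equation}\label{cubic}
\bar q^{\,3}\le6e^{-\tau}+3e\,\bar\beta^2 .
\end{equation}

Let $g(\tau)=\Prob_g(s>e^\tau)$, so that $g\le2\bar q$ and $g^{3/2}\le C(e^{-\tau/2}+\bar\beta)$. For fixed $y$, the integral of $\beta(y)$ with respect to $\log t$ over $[2\tau,\infty)$ equals $2\arctan(\sqrt y\,e^{-\tau})$. Integrating our bound over $[2\tau,3\tau]$ thus yields
\[
\tau\,g(3\tau)^{3/2}\le C\big(g(\tau)+e^{-\tau/2}\big).
\]
From $g\le1$ we get $g=O(\tau^{-2/3})$, and a second application gives $g=O(\tau^{-10/9})$. Since $h_e(e^\tau)\le g(\tau/4)+e^{-\tau/8}$, Lemma 2 follows.

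\medskip
We next bound impedances by supports. Let $|\re\zeta|\le1$, $0<\im\zeta\le1$ and $\varepsilon>0$. If the root is green, take $\phi=\phi_o$ and $F=R_o$. If it is brown, take $\phi=\phi_w$ for its first green child $w$, and $F=S_o$. In both cases let $\Lambda$ be the support of $\phi$. Its size $s$ has the law used in $h_\alpha$.

Let $F(y)$ be the value of $F$ when $V$ is replaced by $V-y1_\Lambda$. This is a Herglotz function of $y$. We claim that
\begin{equation}\label{deterministic}
|F(i\eta)|\le\frac{9s}{\im\zeta+\eta}\qquad\text{for }0\le\eta\le1 .
\end{equation}
Indeed, let $\psi$ solve $(H/\varepsilon+V-\zeta-i\eta1_\Lambda)\psi=\delta_o$, and put $G=\psi(o)$. Then $|G|\ge\im G\ge(\im\zeta+\eta)\|1_\Lambda\psi\|^2$. Take the scalar product of the equation with $\phi$, and use (\ref{phi}) and $|V_v-\zeta-i\eta|\le3$. This gives $1\le3\sqrt s\,\|1_\Lambda\psi\|$ in the green case and $|G|/\varepsilon\le3\sqrt s\,\|1_\Lambda\psi\|$ in the brown case. Either one implies (\ref{deterministic}), which then holds at $\varepsilon=0$ too by passing to the limit.

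\stmt{Lemma 3} {\em If $\nu$ is regular, there is a constant $C_\nu$ such that for all $\alpha$, $\varepsilon\ge0$ and $t\ge1$, and almost every $x\in(-1,1)$,}
\[
\E\min(1,|R|/t)\le C_\nu h_\alpha(t),\qquad \E\big[\min(1,|S_o|/t)\ \big|\ o\text{ brown}\big]\le C_\nu h_\alpha(t).
\]

Fix the tree, and take $\zeta$ and $\varepsilon>0$ as above. Let $J$ be the total variation of the density of $\nu$, and let $X$ be an independent standard Cauchy variable. The total variation distance between the laws of $V$ and $V-\eta X1_\Lambda$ is at most $\E\min(1,sJ\eta|X|)\le C\sqrt{sJ\eta}$. Kolmogorov's inequality \cite{note2} and (\ref{deterministic}) give $\E|F(\eta X)|^{1/2}\le C\sqrt{s/\eta}$.

The mean of $\min(1,|F|/t)$ over the potential is therefore at most $C\sqrt{sJ\eta}+C\sqrt{s/(\eta t)}$, and of course at most $1$. We choose $\eta=t^{-1/2}$ and average over the tree. The bound is uniform in $\varepsilon$ and $\zeta$, so it extends to $\varepsilon=0$ and then to $\zeta=x$. This proves Lemma 3.

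\bigskip

The conducting phase is now within reach. We start with {\em Theorem 1(ii) and (iii)}, for which we check the conditions of Lemma 1.

Since $V_o$ is independent of the other terms in (\ref{rec}), $\re R$ has a density bounded by $J/2$. So $|R|\ge1/(2J)$ with probability at least $1/2$, and $\ell(0)\ge c_0:=\omega(2J)/2$.

By Lemma 3, $\ell(\tau)\le C_\nu h_\alpha(e^\tau)$. As $10/9>1$, Lemma 2 lets us fix $\tau_1$ such that $C_\nu h_e(e^{\tau_1})<\ell_1$. Then $\ell(\tau_1)<\ell_1$ for all $\alpha$ close enough to $e$.

Finally $\theta=0$ if $\varepsilon=0$. For small $\varepsilon>0$ and $t=e^{\tau_1}$, we separate the uncolored children from the brown ones, for which $G_w=\varepsilon^2S_w$. This gives
\[
1-\E\,\omega(t|\theta|)\le\E\min(1,t|\theta|)\le2\varepsilon^2t+(B-A)+\alpha\,C_\nu\,h_\alpha\big(1/(\varepsilon^2t)\big).
\]
By Lemma 2 and the monotonicity of $h_\alpha$, the right side tends to $0$ as $(\alpha,\varepsilon)\to(e,0)$.

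All these bounds are uniform in $x$. So there is a $\delta>0$ such that almost every $x\in(-1,1)$ is conducting whenever $|\alpha-e|<\delta$ and $0\le\varepsilon<\delta$.

Suppose that the cluster (for $\varepsilon=0$) or the tree (for $\varepsilon>0$) is infinite. By Fubini's theorem, almost surely $\im G_o(x)>0$ for almost every $x\in[-1,1]$. This is the positivity of the density.

Singular spectrum is excluded by the standard argument of spectral averaging \cite{sw,aw}. Write $G_o=1/(V_o-\Sigma)$, where $\Sigma$ is a Herglotz function which does not depend on $V_o$. Outside a null set $\mathcal N\subset[-1,1]$, which does not depend on $V_o$ either, $\Sigma(x+i0)$ exists and has a positive imaginary part. There $G_o(x+i0)$ is finite, so the singular part of the spectral measure in $[-1,1]$ is carried by $\mathcal N$. But $\int_\R\im G_o\,dV_o=\pi$ for $\im\zeta>0$, which means that the spectral measure integrated over $V_o$ is Lebesgue measure. So $\mathcal N$ has no mass for almost every $V_o$. This proves (ii) and (iii), and (\ref{weights}) follows from (\ref{zloc}).

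For {\em Theorem 2}, where $\varepsilon=0$ and $\theta=0$, we average over the energy instead of the potential. By (\ref{rec}) and (\ref{deterministic}), $1\le|R(i)|\le9s$ for every $\nu$. Kolmogorov's inequality, applied to $R$ and to $-1/R$ as functions of $\zeta$, gives $\int_{-1}^1|R(x)|^{\pm1/2}dx\le9|R(i)|^{\pm1/2}$. Since $\omega(y)\le\min(1,y^{-1/2})$, we get for $\tau\ge0$
\[
\int_{-1}^1\E|R|^{-1/2}\,dx\le9,\qquad\int_{-1}^1\ell(\tau)\,dx\le27\,h_\alpha(e^\tau).
\]
Outside a set of energies of measure $\kappa/2$ we have $\E|R|^{-1/2}\le18/\kappa$, and hence $\ell(0)\ge c_0:=\omega((36/\kappa)^2)/2$.

By Lemma 2 we can fix $\tau_1$ such that $27h_\alpha(e^{\tau_1})<\kappa\ell_1/2$ for all $\alpha$ close to $e$. Then $\ell(\tau_1)<\ell_1$ outside another set of measure $\kappa/2$. By Lemma 1, the remaining energies of $(-1,1)$ are conducting if $\alpha$ is close enough to $e$. None of these choices involves $\nu$, and Fubini's theorem completes the proof.

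\bigskip

We turn to the insulating phases, {\em Theorem 1(i)}. If $m\le1$ the cluster is almost surely finite and there is nothing to prove. Since $m$ is continuous and equals $1$ at $\alpha_d$ and $\alpha_r$, it suffices to treat $1<m<1+c$, for some $c$ depending only on $\nu$. We use fractional moments \cite{am}, together with an uncertainty principle in the spirit of \cite{svw}. A contraction of the same nature is used near the percolation threshold in \cite{bo}.

Let the root be green, let $\zeta=x+i\eta$ with $|x|\le1$ and $0<\eta\le1$, and put $\psi=(K-\zeta)^{-1}P\delta_o$. For $\varepsilon>0$, the resolvent between $o$ and $v$ is $G_o$ times a factor $-G_y/\varepsilon$ for each vertex $y\ne o$ of the path.

Let $\varepsilon\to0$. If the path ends at a brown vertex $u$ of the cluster, its last factor $-\varepsilon S_u$ tends to $0$. If it leaves the cluster through a child $w$ of such a vertex, the factors from $u$ onward give $S_u$ times the resolvent of $T_w$ between $w$ and $v$. This also tends to $0$, because $P_w\delta_w=0$. So $\psi$ lives on the green vertices of the cluster. For $v$ in generation $n$, (\ref{transfer}) gives
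\[
|\psi(v)|=\frac1{|R_o|}\prod_{k=1}^n\Big|\frac{S_{u_k}}{R_{v_k}}\Big|=\frac1{|D_n|},\qquad D_n=(1,0)\,M_n\binom{R_v}1 .
\]
By (\ref{mecke}), $\Eg\sum_v|\psi(v)|^{1/2}=\sum_nm^n\,\E|D_n|^{-1/2}$, where $D_n$ is now built from independent variables $a_k,b_k,R$.

We first make these variables real, by Lloyd's device \cite{lloyd}. The polynomial $D_n$ is affine in each variable, and has no zero when $\im a_k\ge0$, $\im b_k\le0$ and $\im R>0$. Replace the variables $y$ one at a time, ending with $R$, by $\tilde y=\re y+|\im y|X$, with independent standard Cauchy variables $X$. Each replacement preserves the mean of $\log|D_n|$. By Jensen's inequality it can only increase the mean of $|D_n|^{-1/2}$. Note that each $\tilde a_k$, and also $\tilde R$, is the sum of a copy of $-V_o$ and an independent variable.

Define operators on functions of a real variable by
\[
\mathcal Uf(y)=\E f(y+\tilde a),\qquad
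\mathcal L_pf(y)=\E\,|1+\tilde by|^{-p}f\Big(\frac y{1+\tilde by}\Big).
\]
With $f_0(y)=|y|^{-1/2}$, we have shown that $\E|D_n|^{-1/2}\le\E[(\mathcal L_{1/2}\mathcal U)^nf_0(\tilde R)]$.

The operator $\mathcal L_1$ is an average of unitary operators of $L^2(\R)$. By the Cauchy--Schwarz inequality, $(\mathcal L_{1/2}f)^2\le\mathcal L_1(f^2)$ and $(\mathcal L_{1/2}\mathcal Uf)^2\le\mathcal L_1\mathcal U(f^2)$. So on $L^4$ the operator $\mathcal L_{1/2}$ is a contraction, and $\mathcal L_{1/2}\mathcal U$ has norm at most $\|\mathcal L_1\mathcal U\|_{2\to2}^{1/2}$. Since $f_0\in L^1+L^4$ and $\nu$ has a bounded density, $\|\mathcal Uf_0\|_4\le C$. The density of $\tilde R$ is bounded, so its norm in $L^{4/3}$ is too. Altogether,
\begin{equation}\label{decay}
\E|D_0|^{-1/2}\le C,\qquad \E|D_n|^{-1/2}\le C\,\|\mathcal L_1\mathcal U\|_{2\to2}^{(n-1)/2}\quad(n\ge1),
\end{equation}
with $C$ depending only on $\nu$.

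To bound this norm, write $\mathcal L_1=\mathcal J\mathcal B\mathcal J$. Here $\mathcal Jf(y)=|y|^{-1}f(1/y)$ is a unitary involution, and $\mathcal Bf(y)=\E f(y+\tilde b)$. Both $\mathcal U$ and $\mathcal B$ are Fourier multipliers of modulus at most $1$. At frequencies $|k|\ge k_0=\pi/32$, their modulus is at most some $r<1$ which depends only on $\nu$.

For $\mathcal U$ this is clear, as the multiplier is bounded by $|\hat\nu|$. For $\mathcal B$, note that $b=1/(\zeta-V_w)$ comes from a single leaf $w$ with probability $\alpha e^{-A-\alpha}$, which is bounded below on $[\alpha_d,\alpha_r]$. On that event $\tilde b$ has the law of $1/(x'-V_w)$ with $x'=x+\eta X$, and $|x'|\le2$ with probability at least $1/2$. The densities of $1/(x'-V_w)$ for $|x'|\le2$ form a compact subset of $L^1$. The moduli of their Fourier transforms therefore stay uniformly below $1$ on $|k|\ge k_0$.

Let $\Pi$ be the projector on frequencies $|k|\le k_0$, and let $\Pi^\perp=1-\Pi$. A unit vector in the range of $\Pi$ is bounded by $\sqrt{k_0/\pi}$, so its restriction to $[-1,1]$ has norm at most $1/4$. As $\mathcal J$ exchanges $[-1,1]$ with its complement, $\|\Pi\mathcal J\Pi\|\le1/2$. Hence every $f_1\in L^2$ satisfies
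\[
\|\Pi^\perp f_1\|+\|\Pi^\perp\mathcal Jf_1\|\ge\|f_1\|/2 .
\]
For $f_1=\mathcal Uf$ with $\|f\|=1$, it follows that
\[
\|\mathcal B\mathcal Jf_1\|^2\le1-(1-r^2)\big(\|\Pi^\perp f_1\|^2+\|\Pi^\perp\mathcal Jf_1\|^2\big)
\le1-\frac{1-r^2}8\,\|\mathcal B\mathcal Jf_1\|^2 .
\]
So $\|\mathcal L_1\mathcal U\|_{2\to2}^2\le8/(9-r^2)<1$.

If $m^4<(9-r^2)/8$, then (\ref{decay}) bounds $\Eg\|\psi\|^{1/2}\le\Eg\sum_v|\psi(v)|^{1/2}$ uniformly in $x$ and $\eta$. Let $\eta$ decrease to $0$. By monotone convergence, almost surely
\begin{equation}\label{swcond}
\int\frac{\mu(dy)}{(y-x)^2}<\infty
\end{equation}
for almost every $x\in[-1,1]$. The same is trivially true for $|x|>1$.

The theorem of Simon and Wolff \cite{sw} states that if the spectral measure of a vector satisfies (\ref{swcond}) for almost every $x$, then it becomes pure point when almost any multiple of the projector on that vector is added to the operator. Changing $V_o$ adds to $K$ a multiple of the projector on $P\delta_o$. Since $V_o$ has a density and is independent of everything else, $\mu$ is almost surely pure point. The proof of Theorem 1 is complete.

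\bigskip

It remains to justify (\ref{finite1}) and (\ref{finite2}). Couple the finite graph, rooted at a uniform vertex, with $T$ so that for each radius the balls around $o$ eventually coincide, together with their potentials. Finitely supported vectors are a core for $H$, so the finite adjacency matrices $H_N$ converge to $H$ in the strong resolvent sense.

Let $f_\eta(y)=\eta^2/(y^2+\eta^2)$. Since $0\le f_\eta(H_N)-P_N\le1$, the convergence of the fraction of zero eigenvalues gives
\[
\limsup_{N\to\infty}\E\|(f_\eta(H_N)-P_N)\delta_o\|^2\le\E\langle\delta_o,f_\eta(H)\delta_o\rangle-z .
\]
By (\ref{blsfact}) the right side tends to $0$ with $\eta$. The vertices at which $f_\eta(H_N)$ is a poor approximation to $P_N$ thus form a small fraction of the graph. Balls of a fixed radius have sizes bounded in $L^2$, so such a vertex is unlikely to lie near $o$. Hence $P_N\to P$ strongly, in probability. It follows that $e^{-itK_N}P_N\delta_o\to e^{-itK}P\delta_o$, and that the spectral measure $\mu_N$ of $P_N\delta_o$ tends weakly to $\mu$.

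The sum of the $|\psi_j(o)|^2$ that exceed $\gamma^2$ is at most the total mass of the atoms of $\mu_N$ of size at least $\gamma^2$. This mass is an upper semicontinuous function of the measure. Its mean is therefore at most $z_{pp}$ in the limit, while the mean total mass tends to $z$. This gives (\ref{finite1}).

In (\ref{finite2}), the limit in $N$ is the mean weight of $e^{-itK}P\delta_o$ outside the ball of radius $r$, averaged over time. By the RAGE theorem the two other limits leave the continuous mass of $\mu$, whose mean is $z-z_{pp}$.

\bigskip

In summary, once a regular infinitesimal potential has selected them, the zero modes of the random graph go through at least two transitions between insulator and conductor as the connectivity increases. The conducting phase surrounds $\alpha=e$, where its weight is given by (\ref{zz}) and (\ref{weights}), and no bounded non-constant i.i.d.\ potential can remove it. We have not shown that the conducting values of $\alpha$ form a single interval, and we have no formula for its ends, which presumably depend on $\nu$. Our localization result concerns only the limit $\varepsilon\to0$, and (\ref{finite1}) does not say that the eigenvectors occupy a finite fraction of the graph. Whether the infinite clusters found on diluted lattices \cite{bhola} conduct in the same sense is open.

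\begin{thebibliography}{99}
\bibitem{note1} A Herglotz function is an analytic map of the upper half plane into itself. It has finite non-zero boundary values almost everywhere. If $G$ is the Stieltjes transform of a measure, the absolutely continuous part of the measure has density $\im G(x+i0)/\pi$, and its singular part is carried by the set where $\im G(x+i0)=\infty$.
\bibitem{note2} If $F$ is a Herglotz function and $X$ is a standard Cauchy variable, then $\E|F(\eta X)|^{1/2}\le\sqrt2\,|F(i\eta)|^{1/2}$. Indeed, $\re\sqrt{-iF}$ is a positive harmonic function lying between $|F/2|^{1/2}$ and $|F|^{1/2}$, and it dominates the Poisson integral of its boundary values.
\end{thebibliography}

\end{document}
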